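# s-ID Is Only Logarithmically Stable: The Cost of Estimating a Causal Effect in a Sub-Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Abouei, Mokhtarian, and Kiyavash characterized the causal effects in a sub-population that are determined by the observational distribution of that sub-population. Their formula divides by the probability that all treatments upstream of selection take their prescribed values together, which can be exponentially small. We show that no estimator can avoid this cost in the worst case. This holds even when the graph is known, the treatments are randomized, each variable has at most two parents, all conditional probabilities are bounded away from zero, and selection depends on one bit. We also determine the extent of the instability. For in-degree $d$ and conditional probabilities at least $\eta\le 1/4$, with $\eta^d$ below an absolute constant, an error $\delta$ in the sub-population distribution causes a worst-case error of order $(\log 1/\delta)^{-\eta^{\Theta(d)}}$ in an identifiable effect. With a known selection mechanism, the error is $O(\delta)$.

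## 1 Introduction

Identification asks whether a causal effect is a function of the observational distribution. To use the answer with finite data, one also needs to know how much that function amplifies errors.

**Estimation in a population.** Consider $n$ observed binary variables. Suppose each has a bounded number of parents and conditional probabilities bounded away from zero. Every parent configuration then occurs often, so the mechanisms can be learned one at a time. Hence $\tilde O(n/\varepsilon^2)$ samples determine every interventional distribution to accuracy $\varepsilon$, including those for treatment combinations that never appear in the data.

**Estimation in a sub-population.** In the s-ID problem of Abouei, Mokhtarian, and Kiyavash (2024), the data come from $P^s(\mathbf V)=P(\mathbf V\mid S=1)$ and the target is $P^s_{\mathbf x}(\mathbf Y)=P_{\mathbf x}(\mathbf Y\mid S=1)$. They solve the identification problem and leave estimation open. Their formula contains the factor $P^s(\mathbf x_1)^{-1}$, where $\mathbf X_1$ is the set of treatments that are ancestors of $S$. If selection probabilities are bounded below, then $P^s$ and $P$ agree up to a constant factor. One might therefore expect a better estimator to remove $P^s(\mathbf x_1)^{-1}$ and recover the population rate. We prove that this is impossible (Table 1).

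| Setting | Worst-case error from input error $\delta$ | Samples for accuracy $\varepsilon$ |
|---|---|---|
| Population, or known selection mechanism | $O(\delta)$ | $\tilde O(n/\varepsilon^2)$ |
| s-ID with $k$ treatments upstream of $S$ | $O(\eta^{-k/2}\delta)$ | $\tilde O(n\eta^{-k}/\varepsilon^2)$, and $\Omega(\eta^{-k}/\varepsilon^2)$ for small $\varepsilon$ |
| s-ID with any number of treatments | $(\log 1/\delta)^{-\eta^{\Theta(d)}}$ | $\exp\big((1/\varepsilon)^{\eta^{-\Theta(d)}}\big)$, up to a factor $\tilde O(n)$ |

*Table 1: Results for in-degree $d$ and conditional probabilities at least $\eta$. The lower bounds assume that $\eta^d$ is below an absolute constant and that $n$ is large enough.*

**An example.** Take $k$ fair treatments and a trait $R\in\{-1,1\}$. Let $T=-R$ if all treatments are given, and $T=R$ otherwise. Selection depends only on $T$. Consider two models.

- In the first, $R$ is fair and the selection probability is constant.
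- In the second, $P(R=1)=1/3$, and the selection probability is $2/3$ if $T=1$ and $1/3$ if $T=-1$.

Among selected units that miss some treatment, $R$ is fair in both models. The two sub-population distributions thus differ by only $O(2^{-k})$. Under the intervention that gives all treatments, however, a selected unit has $R=1$ with probability $1/2$ in one model and $1/5$ in the other.

This example uses a deterministic variable with $k+1$ parents. The difficulty is to obtain the same cancellation when every mechanism is local and noisy.

This paper makes three contributions.

- We construct sparse, noisy models in which discarding all samples with $\mathbf X\ne\mathbf x$ is optimal up to a constant factor (Theorem 1).
- We prove a logarithmic stability bound for every s-ID effect, independent of the size of the graph (Theorem 2). The construction shows that this bound has the correct form (Corollary 1).
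- We bound the worst-case sample complexity from both sides in terms of the number of upstream treatments, the out-degree, and the accuracy (Theorem 3).

## 2 Preliminaries

Let $\mathbf V$ be a set of $n$ observed variables with values in $\{-1,1\}$. An *augmented DAG* $\mathcal G^s$ is a DAG over $\mathbf V\cup\{S\}$ in which the selection variable $S\in\{0,1\}$ has no children. We write $Pa(V)$ for the parents of $V$, write $Anc(V)$ for its ancestors including $V$, and put $\mathbf A=Anc(S)\setminus\{S\}$.

We specify a structural equation model (SEM) by its *mechanisms* $P(V\mid Pa(V))$, one for each vertex including $S$. Their product is the joint distribution. A mechanism may ignore some of its parents. The intervention $\mathbf X=\mathbf x$ replaces the mechanisms of $\mathbf X$ by constants.

An effect $P^s_{\mathbf X}(\mathbf Y)$ is *s-ID* in $\mathcal G^s$ if any two SEMs on $\mathcal G^s$ with the same positive $P^s(\mathbf V)$ agree on it. Put $\mathbf X_1=\mathbf X\cap\mathbf A$ and $\mathbf X_2=\mathbf X\setminus\mathbf A$. We use the following consequence of Proposition 1 and Theorem 2 of Abouei, Mokhtarian, and Kiyavash (2024). If the effect is s-ID, then $P^s_{\mathbf x}(\mathbf Y)$ is the $\mathbf Y$-marginal of

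$$
P^s(\mathbf A\setminus\mathbf X_1\mid \mathbf x_1)\prod_{W\in\mathbf V\setminus(\mathbf A\cup\mathbf X_2)}P(W\mid Pa(W))\,\Big|_{\mathbf X=\mathbf x}. \tag{1}
$$

The mechanisms in this product are the same under $P$ and $P^s$. If all treatments are roots, the effect is s-ID and equals $P^s(\mathbf Y\mid\mathbf x)$.

We write $\mathrm{TV}$ for total variation distance and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2/\sqrt2$ for Hellinger distance. Neither increases under marginalization, and

$$
H^2\le \mathrm{TV}\le\sqrt2\,H,\qquad 1-H^2(P^{\otimes N},Q^{\otimes N})=(1-H^2(P,Q))^N .
$$

For a function $f$, let $\|f\|=\max|f|$ and $\operatorname{osc}f=\max f-\min f$.

## 3 The Stability of s-ID

We first define the model class and the measure of stability. We then give the lower bound, the upper bound, and an estimator. Full proofs are in Appendices A and B.

### 3.1 Problem Formulation

Fix $d\ge2$ and $0<\eta\le1/4$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\eta$ and may change between occurrences.

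**Definition 1.** A SEM is *balanced* if every vertex, including $S$, has at most $d$ parents, and every mechanism gives each value probability at least $\eta$.

For two SEMs on the same graph and a given query $(\mathbf X,\mathbf x,\mathbf Y)$, define

$$
H(\mathcal M,\mathcal M')=H\big(P^s(\mathbf V),P'^s(\mathbf V)\big),\qquad D(\mathcal M,\mathcal M')=\mathrm{TV}\big(P^s_{\mathbf x}(\mathbf Y),P'^s_{\mathbf x}(\mathbf Y)\big).
$$

**Definition 2.** The *modulus* $\omega(\delta)$ is the supremum of $D(\mathcal M,\mathcal M')$ over all augmented DAGs, all s-ID queries, and all pairs of balanced SEMs with $H(\mathcal M,\mathcal M')\le\delta$.

An estimator receives the graph, the query, and independent samples from $P^s(\mathbf V)$. It is *$\varepsilon$-accurate* on a SEM if, with probability at least $2/3$, its output is within total variation $\varepsilon$ of $P^s_{\mathbf x}(\mathbf Y)$.

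The following proposition is our benchmark. A constant selection mechanism gives the population case.

**Proposition 1.** *If two balanced SEMs on the same graph have the same mechanism for $S$, then $D(\mathcal M,\mathcal M')\le C\,H(\mathcal M,\mathcal M')$ for every query.*

Our results involve two exponents. Let $q$ be the largest odd integer with $3q-1\le d$, and put

$$
\gamma=\Pr\big[\mathrm{Bin}(q,5\eta/4)>q/2\big],\qquad \alpha=9\gamma,\qquad \tau=(\eta/2)^{d+1},\qquad \beta=\frac{\log(1+\tau/2)}{\log d}.
$$

The lower bounds assume $\gamma\le1/2000$. For $d=2$, this means $\eta\le1/2500$. In general $\gamma\le\eta^{d/350}$, as shown in the proof of Corollary 1. The assumption therefore holds whenever $\eta^d$ is below an absolute constant.

### 3.2 Lower Bound: The Factor $P^s(\mathbf x_1)^{-1}$ Is Necessary

**Theorem 1.** *Suppose $\gamma\le1/2000$. Let $k\ge1$, $p\in[\eta,1/2]$, and $0<\varepsilon\le ck^{-\alpha}$. There exist an augmented DAG with at most $Ck^3$ vertices and out-degree at most $Ck$, a set $\mathbf X\subseteq\mathbf A$ of $k$ roots, an outcome $Y$, and balanced SEMs $\mathcal M_1,\mathcal M_2$ with the following properties.*

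1. *In both SEMs, the treatments are independent and each equals $1$ with probability $p$.*
2. *The vertex $S$ has one parent, all selection probabilities lie in $[0.45,0.56]$, and $P(S=1)$ is the same in both SEMs.*
3. *For the s-ID effect $P^s_{\mathbf x}(Y)$ with $\mathbf x=(1,\dots,1)$,*
$$
H^2(\mathcal M_1,\mathcal M_2)\le1800\,\varepsilon^2p^k\qquad\text{and}\qquad D(\mathcal M_1,\mathcal M_2)\ge3\varepsilon .
$$

*Any estimator that is $\varepsilon$-accurate on both SEMs needs at least $10^{-5}/(\varepsilon^2p^k)$ samples.*

In these models $P^s(\mathbf x)=\Theta(p^k)$. The frequency of $Y=1$ among samples with $\mathbf X=\mathbf x$ is therefore $\varepsilon$-accurate with $O(1/(\varepsilon^2p^k))$ samples. Knowing the graph, the treatment design, and the relative size of the sub-population improves on this by at most a constant factor.

*Sketch of proof.* We first build a noisy network containing a fair root $R$ and variables $Z_{j,i}$. A fixed *linear* combination $F$ of the $Z_{j,i}$ is exponentially close, in expectation, to $\frac R2\mathbf 1[\mathbf X=\mathbf x]$. The network produces these variables in rounds. Each round has half the weight of the preceding one and corrects the error made so far.

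We then attach a binary tree that leads from the $Z_{j,i}$ to the parent of $S$. Since $F$ is linear, a change in the selection mechanism can be cancelled exactly along this tree, leaving only a factor $e^{\kappa F}$ with $\kappa=30\varepsilon$. This factor is almost constant in the data, but under the intervention it biases $R$. Noise weakens the factor by $1-3\gamma$ at each of the $O(\log k)$ levels, which gives the restriction $\varepsilon\le ck^{-\alpha}$. ∎

### 3.3 Upper Bound: Logarithmic Stability in Every Graph

Let $\Delta$ be the largest number of children that a vertex has in $Anc(S)$.

**Theorem 2.** *Let $\mathcal M,\mathcal M'$ be balanced SEMs on the same graph with $H(\mathcal M,\mathcal M')\le\delta$, where $0<\delta\le1/2$. For every s-ID query with $|\mathbf X_1|=k$,*

$$
D(\mathcal M,\mathcal M')\le C\min\Big\{\eta^{-k/2}\delta,\ \ n\eta^{-d\Delta}\delta,\ \ (\log1/\delta)^{-\beta}\Big\}.
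$$

*Sketch of proof.* The first two bounds follow from (1) and Proposition 1. For the third, arrange the ancestors of $S$ in layers by their distance to $S$. Let $a_r$ be the total discrepancy between the mechanisms of the two SEMs in layer $r$. The first $L\approx\log_d\log(1/\delta)$ layers are small enough that any intervention on them can be simulated by reweighting $P^s$. Comparing a hard intervention with a soft one gives

$$
\tau\,(a_{r+1}+\dots+a_L)\le2a_r+O(\sqrt\delta).
$$

The discrepancy therefore decays geometrically. It follows that the mechanisms near $S$ compensate for the change in selection on *every* configuration, up to an error $O((1+\tau/2)^{-L})$. Proposition 1 handles the remaining mechanisms. ∎

**Corollary 1.** *If $\gamma\le1/2000$, then for all $0<\delta\le1/2$,*

$$
c\,(\log1/\delta)^{-\alpha}\le\omega(\delta)\le C\,(\log1/\delta)^{-\beta},
$$

*where $\alpha\le\eta^{d/700}$ and $\beta\ge\eta^{4d}$.*

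In particular, no bound $\omega(\delta)=O(\delta^\theta)$ with $\theta>0$ is possible.

### 3.4 An Estimator and Its Sample Complexity

> **Algorithm 1.** Input: $\mathcal G^s$, a query, and $N$ samples from $P^s(\mathbf V)$.
>
> 1. Fix a grid in $[\eta,1-\eta]$ with mesh at most $h=\eta/(20N(n+1))$ and at most $2/h$ points.
> 2. Among the SEMs on $\mathcal G^s$ with all probabilities $P(V=1\mid pa)$ on the grid, choose one whose sub-population distribution maximizes the likelihood of the samples.
> 3. Return $P^s_{\mathbf x}(\mathbf Y)$ in that SEM.

Let $N^*(n,k,\Delta,\varepsilon)$ be the worst-case number of samples needed for $\varepsilon$-accuracy on all balanced SEMs. The worst case is over graphs and s-ID queries whose parameters are at most $n$, $k$, and $\Delta$.

**Theorem 3.** *For $0<\varepsilon\le 1/2$ and every s-ID query, Algorithm 1 is $\varepsilon$-accurate on all balanced SEMs with $CnK\log(nK)$ samples, where*

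$$
K=\min\big\{\eta^{-k}\varepsilon^{-2},\ \ n^2\eta^{-2d\Delta}\varepsilon^{-2},\ \ \exp(C\varepsilon^{-1/\beta})\big\}.
$$

*Moreover, if $\gamma\le1/2000$, $k\ge1$, $\Delta\ge C$, $n\ge Ck^3$, and $\varepsilon\le c$, then*

$$
c\min\{k,\Delta,\varepsilon^{-1/\alpha}\}\ \le\ \log N^*\ \le\ C\min\{k,\Delta,\varepsilon^{-1/\beta}\}+C\log(n/\varepsilon).
$$

**Remark 1.** An exponential cost thus requires many treatments upstream of selection, a large out-degree, and high accuracy at the same time. Bounding any one of $k$, $\Delta$, and $1/\varepsilon$ makes the sample complexity polynomial.

**Remark 2.** If the selection mechanism is known, it can be held fixed in Algorithm 1. The same proof, with Proposition 1 in place of Theorem 2, then gives $O(n\varepsilon^{-2}\log(n/\varepsilon))$ samples. In Theorem 1, the unknown selection mechanism consists of only two numbers.

## 4 Related Work

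### Identification Under Selection

The closest work is that of Abouei, Mokhtarian, and Kiyavash (2024), from which we take the problem and formula (1). Abouei et al. (2024) allow latent variables, and Chen and Mooij (2026) treat ancestral graphs. Qiu et al. (2026) give identifiability conditions in terms of distribution classes and propose estimators.

Evans and Didelez (2015) show that the independence constraints of a model can generically undo selection. Armen and Evans (2018) study the constraints that a selected Bayesian network satisfies. Theorem 1 limits the worst-case statistical value of all such constraints.

### Finite Samples and Stability

Bhattacharyya et al. (2020, 2021) learn interventional distributions from population samples, allowing latent variables, for a bounded number of treatments. Canonne et al. (2017) use balanced networks to relate statistical distance to parameter distance. Proposition 1 is a comparison of that standard kind.

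Schulman and Srivastava (2016) construct latent-variable models in which identification is severely ill-conditioned under entrywise relative errors, and Gordon et al. (2021) give upper bounds on this condition number. Our hard effect is an ordinary conditional probability in a fully observed model, so it is well conditioned in their sense. We know of no earlier bounds on the modulus or the minimax sample complexity of s-ID.

### Techniques

The noisy circuit uses the multiplexing method of von Neumann (1956). The successive correction of errors follows the idea of feedback coding (Schalkwijk and Kailath 1966), and the cancellation along the tree is a Doob $h$-transform. The decay argument is a discrete form of hole-filling (Widman 1971). The form of Corollary 1 parallels the logarithmic stability of the inverse conductivity problem and its optimality (Alessandrini 1988; Mandache 2001).

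## 5 Conclusion and Future Work

The division by $P^s(\mathbf x_1)$ in the s-ID formula reflects a statistical cost that persists in sparse, noisy models. An unknown selection mechanism changes the stability of causal effects from Lipschitz to logarithmic, and it cannot make it worse than logarithmic.

The exponents $\alpha$ and $\beta$ are both $\eta^{\Theta(d)}$, but we have not determined the exact exponent. Our lower bound does not cover $\gamma>1/2000$. Algorithm 1 uses exhaustive search, and we make no claim about efficient computation.

## Appendix A: Preliminary Lemmas

In the appendices, $Q=P^s(\mathbf V)$ and $s=P(S=1\mid Pa(S))$. Primes and indices on these symbols match those on the SEM.

**Lemma 1.** *If all mechanisms give each value probability at least $\lambda$, then every assignment to $j$ variables has probability at least $\lambda^j$. In a balanced SEM, $Q\ge\eta P(\mathbf V)$.*

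*Proof.* Generate the variables in topological order. Whatever the past, each of the $j$ variables takes its assigned value with probability at least $\lambda$. The second claim follows from $Q=sP(\mathbf V)/P(S=1)$. ∎

**Lemma 2.** *Let $u,u'$ be nonzero nonnegative vectors. The distributions proportional to $u^2$ and $u'^2$ are at Hellinger distance at most $\sqrt2\,\|u-u'\|_2/\|u\|_2$. In particular, if $0\le w\le1$, the distributions proportional to $wP$ and $wP'$ are at distance at most $2H(P,P')/\sqrt{\mathbb E_Pw}$.*

*Proof.* The triangle inequality gives

$$
\Big\|\frac u{\|u\|_2}-\frac{u'}{\|u'\|_2}\Big\|_2\le\frac{\|u-u'\|_2+\big|\|u'\|_2-\|u\|_2\big|}{\|u\|_2}\le\frac{2\|u-u'\|_2}{\|u\|_2}.
$$

For the second claim, take $u=\sqrt{wP}$ and $u'=\sqrt{wP'}$. ∎

**Lemma 3.** *Suppose two balanced SEMs on the same graph have the same mechanisms outside $Anc(S)$, and $\operatorname{osc}\log(Q'/Q)\le\xi$. Then $H(\mathcal M,\mathcal M')\le\xi$, and $D(\mathcal M,\mathcal M')\le\xi$ for every s-ID query.*

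*Proof.* The ratio $Q'/Q$ depends only on $\mathbf A$. The log-ratio of the two distributions (1) therefore has oscillation at most $\xi$. Their ratio is at least $1$ somewhere, so it is at least $e^{-\xi}$ everywhere. Hence $D\le1-e^{-\xi}\le\xi$.

For the bound on $H$, apply Lemma 2 with $u=\sqrt Q$ and $u'=\sqrt{Q'/\max(Q'/Q)}$. These satisfy $e^{-\xi/2}u\le u'\le u$. ∎

**Lemma 4.** *Let $0<\theta\le1/10$, $0<\rho<1$, and $|\varphi|\le\rho\theta$. There are distributions $\pi_1,\pi_2$ on $\{-1,1\}$, with all probabilities at least $0.4(1-\rho)$, such that*

$$
\pi_2(b)\,e^{\theta b}=\pi_1(b)\,e^{\varphi}\qquad(b=\pm1).
$$

*Proof.* With $J=e^\theta-e^{-\theta}$, put

$$
\pi_2(1)=\frac{e^\varphi-e^{-\theta}}J,\quad \pi_2(-1)=\frac{e^\theta-e^{\varphi}}J,\quad \pi_1(1)=\frac{e^\theta-e^{-\varphi}}J,\quad \pi_1(-1)=\frac{e^{-\varphi}-e^{-\theta}}J .
$$

The identity holds by substitution. Each numerator is at least $(1-\rho)\theta e^{-\theta}$, while $J\le2\theta e^\theta$. Finally, $e^{-0.2}/2>0.4$. ∎

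**Lemma 5.** *Suppose $\gamma\le1/2000$, $k\ge1$, and $p\in[\eta,1/2]$. There exist a power of two $m\le Ck$ and a SEM without selection that has the following properties.*

- *It has $O(m^3)$ variables, in-degree at most $2$, and out-degree $O(m)$.*
- *Its roots are a fair variable $R$ and treatments $X^{(1)},\dots,X^{(k)}$, each equal to $1$ with probability $p$.*
- *Every other variable is a Boolean function of its parents, flipped independently with probability $\gamma$.*
- *It contains variables $Z_{j,i}$, $1\le i,j\le m$, and each treatment is an ancestor of one of them.*

*Moreover, put $\mathbf x=(1,\dots,1)$ and*

$$
F=\frac1m\sum_{j=1}^m2^{-j}\sum_{i=1}^mZ_{j,i},\qquad F^*=\frac R2\,\mathbf 1[\mathbf X=\mathbf x].
$$

*Then $\mathbb E|F-F^*|+\mathbb E_{\mathbf x}|F-F^*|\le p^k/100$.*

*Proof.* Let $m\ge\max\{k,4\}$ be a power of two.

**The protocol.** Put $r_0=mF^*$. In round $j$, given an integer $r_{j-1}$ with $|r_{j-1}|\le m/2$, define the intended values

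$$
z^*_{j,i}=\begin{cases}1,& i\le m/2+r_{j-1},\\-1,&\text{otherwise.}\end{cases}
$$

They sum to $2r_{j-1}$. After the actual values $Z_{j,i}$ are produced, put

$$
r_j=2r_{j-1}-\sum_iZ_{j,i}.
$$

If at most $m/4$ actual values differ from the intended ones, then $|r_j|\le m/2$ and the protocol continues. If this happens in all $m$ rounds, telescoping gives $2^{-m}r_m=r_0-mF$. In that case $|F-F^*|\le2^{-m}$.

Store each $r_j$ in binary. Computing $r_0$ takes $O(m)$ gates of fan-in at most two. So does each round, using a tree of adders for the sum and a binary-to-unary converter for the intended values. Inserting copy gates makes the fan-out at most two. We obtain a circuit with $O(m^2)$ gates. Its behavior after an overflow is irrelevant.

**The noisy implementation.** Represent each bit of the circuit by a bundle of $m$ variables. The *correct value* of a bit is the value that the noiseless circuit computes from the actual roots and the actual $Z_{j,i}$ of earlier rounds. We use three kinds of step. Every variable they create is flipped with probability $\gamma$. For now, the wiring is random, with all choices independent.

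1. *Read.* The bundle of a root or of a variable $Z_{j,i}$ consists of $m$ copies of it.
2. *Gate.* For each of the $m$ outputs, do the following three times: choose a uniform member of each input bundle and apply the gate. Take the majority of the three results using four binary gates. This creates seven variables per output.
3. *Write.* For each $i$, let $Z_{j,i}$ be a copy of a uniform member of the bundle of $z^*_{j,i}$.

A read or gate step *fails* if more than $m/50$ of its outputs are incorrect. A write step fails if $Z_{j,i}\ne z^*_{j,i}$ for more than $m/4$ indices $i$.

Execute the steps in order, revealing the wiring of each step only when it is executed. Condition on the roots and on any history without a failure. The $m$ outputs of the next step are then independent. Each is incorrect with probability at most

- $\gamma\le0.01$ in a read step,
- $3(0.04)^2+7\gamma\le0.01$ in a gate step,
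- $0.02+\gamma$ in a write step.

By Hoeffding's inequality, the step fails with probability at most $e^{-m/5000}$.

There are $O(m^2)$ steps, and $|F-F^*|\le3/2$ always. Averaged over the wiring,

$$
\mathbb E|F-F^*|+\mathbb E_{\mathbf x}|F-F^*|\le2^{1-m}+O\big(m^2e^{-m/5000}\big).
$$

Since $p\ge\eta$, this is at most $p^k/100$ for a suitable $m\le Ck$. Fix a wiring that does at least as well as the average.

For every wiring there are $O(m^3)$ variables. Each bundle feeds at most two steps, so the out-degree is $O(m)$. The bit $z^*_{1,m}$ depends on every treatment, so every treatment is an ancestor of $Z_{1,m}$. ∎

## Appendix B: Proofs of Main Results

### B.1 Proof of Proposition 1

The distributions $P(\mathbf V)$ and $P'(\mathbf V)$ are proportional to $wQ$ and $wQ'$, where $w=\eta/s\in[\eta,1]$. Lemma 2 gives $H(P,P')\le CH(Q,Q')$.

For $V\in\mathbf V$, let $h_V(pa)$ be the squared Hellinger distance between its two mechanisms at the parent configuration $pa$. Put $\sigma=\sum_V\|h_V\|$. If $\sigma=0$, the SEMs coincide, so assume $\sigma>0$.

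Let $\bar P$ have mechanisms proportional to $\sqrt{P(V\mid pa)P'(V\mid pa)}$. Their odds are geometric means of the original odds, so they give each value probability at least $\eta$. By construction,

$$
1-H^2(P,P')=\mathbb E_{\bar P}\prod_V\big(1-h_V(Pa(V))\big). \tag{2}
$$

The variable $\sum_Vh_V(Pa(V))$ lies in $[0,\sigma]$. By Lemma 1, its mean under $\bar P$ is at least $\eta^d\sigma$. Use $1-z\le e^{-z}$ in (2), and then bound $e^{-z}$ by its chord on $[0,\sigma]$. This gives

$$
H^2(P,P')\ge\eta^d(1-e^{-\sigma})\ge\tfrac12\eta^d\min\{1,\sigma\}.
$$

Identity (2) for the intervened models gives $H^2(P_{\mathbf x},P'_{\mathbf x})\le\min\{1,\sigma\}$. Hence $H(P_{\mathbf x},P'_{\mathbf x})\le CH(Q,Q')$. Apply Lemma 2 with the common weight $s\ge\eta$, marginalize to $\mathbf Y$, and use $\mathrm{TV}\le\sqrt2H$. ∎

### B.2 Proof of Theorem 1

We first construct two SEMs of in-degree two whose mechanisms may have probabilities as small as $\gamma$. We then make them balanced.

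**Constructing the two SEMs.** Start from the network of Lemma 5, with the same mechanisms in both SEMs. Add an outcome $Y$ that equals $RX^{(1)}$ with probability $3/4$ and its negative otherwise.

Put $\kappa=30\varepsilon$ and $\rho=1-3\gamma$. Since $m\le Ck$, we can choose the constant in $\varepsilon\le ck^{-\alpha}$ so that $\kappa\le m^{-\alpha}/40$.

Attach a complete binary tree whose leaves are the $m^2$ variables $Z_{j,i}$, with edges directed away from the leaves. Its height is $2\log_2m$. Let $B_0$ be its last vertex, and add $B_0\to T\to S$. Define weights on the leaves, the inner vertices $B$, and $T$ by

$$
\theta_{Z_{j,i}}=\frac{\kappa2^{-j}}m,\qquad \theta_B=\frac1\rho\sum_{V\in Pa(B)}\theta_V,\qquad \theta_T=4\theta_{B_0}.
$$

The leaf weights sum to less than $\kappa$, and $2\log_2(1/\rho)\le9\gamma=\alpha$. Every weight is therefore at most $4\kappa m^\alpha\le1/10$.

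Let $B$ be an inner vertex or $T$. For each configuration of its parents, apply Lemma 4 with

$$
\theta=\theta_B,\qquad \varphi=\sum_{V\in Pa(B)}\theta_VV .
$$

For $T$, use $1/4$ in place of $\rho$. Take $\pi_i$ as the mechanism of $B$ in $\mathcal M_i$. The resulting probabilities are at least $\gamma$ at inner vertices and at least $0.3$ at $T$.

Multiply the identities of Lemma 4 over these vertices. Each inner vertex has exactly one child, so its exponential factor occurs once on each side and cancels. We obtain

$$
P_2(\mathbf v)\,e^{\theta_TT}=P_1(\mathbf v)\,e^{\kappa F}\qquad\text{for all }\mathbf v. \tag{3}
$$

In $\mathcal M_2$, let $P(S=1\mid T)=e^{\theta_TT}/2$, which lies in $[0.45,0.56]$. In $\mathcal M_1$, let the selection probability be the constant $P_2(S=1)$. Properties 1 and 2 hold, and (3) gives

$$
Q_1=P_1(\mathbf V),\qquad Q_2\propto Q_1e^{\kappa F}. \tag{4}
$$

**Comparing the observational distributions.** In this paragraph and the next, expectations are under $P_1$. Since $|F|\le1$, Lemma 5 gives

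$$
\mathbb EF^2\le\mathbb E|F|\le p^k/2+p^k/100\le p^k .
$$

Apply Lemma 2 with $u=\sqrt{Q_1}$ and $u'=ue^{\kappa F/2}$:

$$
H^2(Q_1,Q_2)\le2\,\mathbb E\big(e^{\kappa F/2}-1\big)^2\le2\kappa^2\,\mathbb EF^2\le1800\,\varepsilon^2p^k .
$$

**Comparing the effects.** The treatments are roots, so intervening on them is the same as conditioning on them. Under the intervention, the mean of $R$ among selected units is $0$ in $\mathcal M_1$. In $\mathcal M_2$, by (4), it is

$$
\frac{\mathbb E_{\mathbf x}[Re^{\kappa F}]}{\mathbb E_{\mathbf x}[e^{\kappa F}]}\ \ge\ \frac{\sinh(\kappa/2)-\kappa e^\kappa\,\mathbb E_{\mathbf x}|F-R/2|}{e^\kappa}\ \ge\ 0.4\kappa .
$$

Here we used $\mathbb E_{\mathbf x}|F-R/2|\le1/200$ and $\kappa\le1/40$. In either SEM, $P^s_{\mathbf x}(Y=1)$ equals $1/2$ plus one quarter of this mean. Hence $D\ge\kappa/10=3\varepsilon$.

**Making the SEMs balanced.** The mechanisms of the treatments, $R$, $Y$, $T$, and $S$ already give each value probability at least $\eta$. Keep these variables. Replace every other variable $V$ by a block of $q$ variables, and let its children read the majority of the block in place of $V$.

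Let $\mu_\pm$ be the distribution of $q$ independent bits, each equal to $\pm1$ with probability $1-5\eta/4$. Under $\mu_\pm$, the majority is $\mp1$ with probability $\gamma$. In $\mathcal M_2$, give the block of $V$ the conditional distribution

$$
\lambda\mu_++(1-\lambda)\mu_-,\qquad \lambda=\frac{P_2(V=1\mid pa)-\gamma}{1-2\gamma}\in[0,1].
$$

Its majority then has distribution $P_2(V\mid pa)$. In $\mathcal M_1$, multiply this block distribution by $P_1(V\mid pa)/P_2(V\mid pa)$, evaluated at the majority. The result is a distribution whose majority has law $P_1(V\mid pa)$.

Factor each block distribution by the chain rule. Each new variable has at most $2q+(q-1)\le d$ parents. In $\mathcal M_2$, its conditional probabilities are convex combinations of $5\eta/4$ and $1-5\eta/4$, so they are at least $5\eta/4$. For fixed $pa$, the two values of the multiplier differ by a factor of at most $e^{0.2}<5/4$. The conditional probabilities in $\mathcal M_1$ are therefore at least $\eta$.

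In both new SEMs, the majorities and the retained variables have their original joint distribution. The ratio $Q_2/Q_1$ is the original ratio evaluated at the majorities. Thus $H$ and $D$ are unchanged. The size and the out-degree grow by a factor $O(q)$.

**The sample lower bound.** Since $D\ge3\varepsilon$, an estimator that is $\varepsilon$-accurate on both SEMs distinguishes them with probability at least $2/3$. With $N$ samples, this requires

$$
\tfrac13\le\mathrm{TV}(Q_1^{\otimes N},Q_2^{\otimes N})\le\sqrt{2N}\,H(Q_1,Q_2).
$$

Hence $N\ge1/(32400\,\varepsilon^2p^k)$. ∎

### B.3 Proof of Theorem 2

**Reduction to the ancestors of $S$.** Let $\mathcal M^0$ have the mechanisms of $\mathcal M'$ on $Anc(S)$ and those of $\mathcal M$ elsewhere. Then

$$
H(Q,Q^0)=H(Q(\mathbf A),Q'(\mathbf A))\le\delta,
$$

so $H(Q^0,Q')\le2\delta$. Proposition 1 gives $D(\mathcal M^0,\mathcal M')\le C\delta$, which each of the three claimed bounds absorbs. We may therefore assume that $\mathcal M$ and $\mathcal M'$ agree outside $Anc(S)$.

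**The first bound.** Lemma 1 gives $Q(\mathbf x_1)\ge\eta^{k+1}$. Apply Lemma 2 with $w=\mathbf 1[\mathbf X_1=\mathbf x_1]$. The first factors in (1) are then at Hellinger distance at most $2\delta\eta^{-(k+1)/2}$, and the other factors agree.

**The second bound.** For $V\in\mathbf A$, let $\mathbf B\subseteq\mathbf A$ consist of $V$, its parents, its children in $\mathbf A$, and the parents of its children in $Anc(S)$. Then $|\mathbf B|\le1+d+d\Delta$. Every factor of $Q(\mathbf A)$ that involves $V$ depends only on $\mathbf B$. So if assignments $\mathbf a,\tilde{\mathbf a}$ differ only at $V$, then

$$
Q(\mathbf a)/Q(\tilde{\mathbf a})=Q(\mathbf a_{\mathbf B})/Q(\tilde{\mathbf a}_{\mathbf B}),
$$

and likewise for $Q'$.

These marginal probabilities are at least $\eta^{|\mathbf B|+1}$, and they differ between $Q$ and $Q'$ by at most $\sqrt2\delta$. Changing one coordinate thus changes $\log(Q'/Q)$ by at most $C\eta^{-d\Delta}\delta$. Its oscillation is at most $n$ times this, and Lemma 3 applies.

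**The third bound: setup.** Since $D\le1$, we may assume that $\delta$ is smaller than a constant depending on $d$ and $\eta$. Write

$$
\log\frac{Q'}Q=g+\sum_{V\in\mathbf V}\ell_V,\qquad \ell_V=\log\frac{P'(V\mid Pa(V))}{P(V\mid Pa(V))},\qquad g=\log\frac{s'\,P(S=1)}{s\,P'(S=1)} .
$$

We have $\|\ell_V\|\le\log(1/\eta)$ and $\|g\|\le2\log(1/\eta)$.

Let $\mathbf U_r\subseteq\mathbf V$ be the set of variables with a directed path to $S$ of length at most $r$. Then $\mathbf U_0=\varnothing$ and $|\mathbf U_r|\le2d^r$. Define

$$
f_r=g+\sum_{V\in\mathbf U_r}\ell_V,\qquad a_r=\sum_{V\in\mathbf U_r\setminus\mathbf U_{r-1}}\|\ell_V\|.
$$

The function $f_{r-1}$ depends only on $\mathbf U_r$, and $\|f_r-f_{r-1}\|\le a_r$.

Let $L$ be the largest integer with $\eta^{-4d^L-3}\le\delta^{-1/2}$, and put $\zeta=3\sqrt\delta$. For small $\delta$ we have $L\ge1$, $d^L\ge c\log(1/\delta)$, and $\zeta\le1/2$.

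**Claim 1.** *Let $r\le L$, and obtain $\tilde P$ from $P(\mathbf V)$ by replacing the mechanisms of $\mathbf U_r$ with arbitrary mechanisms on the same parents. Then $|\mathbb E_{\tilde P}e^{-f_r}-1|\le\zeta$.*

To prove the claim, make the same replacements in $P'(\mathbf V)$. The resulting distribution is $\tilde P\,e^{-f_r}Q'/Q$, which therefore sums to $1$. We also have $\tilde P\le\eta^{-|\mathbf U_r|-1}Q$ and $e^{-f_r}\le\eta^{-|\mathbf U_r|-2}$. Hence

$$
|\mathbb E_{\tilde P}e^{-f_r}-1|\le\mathbb E_{\tilde P}\Big[e^{-f_r}\Big|1-\frac{Q'}Q\Big|\Big]\le2\eta^{-2|\mathbf U_r|-3}\,\mathrm{TV}(Q,Q')\le\zeta .
$$

**A hard intervention.** For $1\le r\le L$, set $\mathbf U_r$ to an arbitrary value. Then $f_{r-1}$ is constant, and $f_r$ is within $a_r$ of it. Claim 1 and $|\log(1\pm\zeta)|\le2\zeta$ give

$$
\|f_{r-1}\|\le a_r+2\zeta,\qquad\text{and hence}\qquad\|f_r\|\le2a_r+2\zeta. \tag{5}
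$$

**A soft intervention.** Fix $0\le r\le L$, and put $t_r=a_{r+1}+\dots+a_L$. For each $V\in\mathbf U_L\setminus\mathbf U_r$ and each parent configuration $pa$, choose a value $b$ with $\ell_V(b,pa)\le0$. Replace $P(V\mid pa)$ by the equal mixture of itself and the point mass at $b$. Call the resulting distribution $\tilde P$.

Let $\nu=|P(V=1\mid pa)-P'(V=1\mid pa)|$. For both values of $V$, we have $\nu\le|\ell_V(\cdot,pa)|\le\nu/\eta$. The mean of $-\ell_V$ under $P(V\mid pa)$ is a Kullback–Leibler divergence, so it is nonnegative. Therefore

$$
\mathbb E_{\tilde P}[-\ell_V\mid pa]\ge\frac\nu2\ge\frac\eta2\max_v|\ell_V(v,pa)|.
$$

All mechanisms of $\tilde P$ give each value probability at least $\eta/2$. By Lemma 1, each parent configuration has probability at least $(\eta/2)^d$. Hence $\mathbb E_{\tilde P}[-\ell_V]\ge\tau\|\ell_V\|$.

Claim 1 for $\mathbf U_L$ and Jensen's inequality give $\mathbb E_{\tilde P}[-f_L]\le\zeta$. Thus

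$$
\tau t_r\le\mathbb E_{\tilde P}[f_r-f_L]\le\|f_r\|+\zeta. \tag{6}
$$

**Geometric decay.** For $r=0$, inequality (6) gives $t_0\le C$. For $r\ge1$, combine (5) and (6) with $a_r=t_{r-1}-t_r$:

$$
t_r\le\frac{2t_{r-1}+3\zeta}{2+\tau}.
$$

By induction, $t_r\le(1+\tau/2)^{-r}t_0+3\zeta/\tau$. We have $a_L=t_{L-1}$ and $(1+\tau/2)^{-L}=(d^L)^{-\beta}$. Inequality (5) now gives

$$
\|f_{L-1}\|\le C\big((d^L)^{-\beta}+\sqrt\delta\big)\le C(\log1/\delta)^{-\beta}=:\xi .
$$

**Conclusion.** Let $\mathcal M''$ have the mechanisms of $\mathcal M'$ on $\mathbf U_{L-1}\cup\{S\}$ and those of $\mathcal M$ elsewhere. Then $\log(Q''/Q)$ equals $f_{L-1}$ plus a constant. Lemma 3 gives

$$
D(\mathcal M,\mathcal M'')\le2\xi,\qquad H(\mathcal M,\mathcal M'')\le2\xi .
$$

The SEMs $\mathcal M''$ and $\mathcal M'$ have the same selection mechanism, and $H(\mathcal M'',\mathcal M')\le2\xi+\delta$. Proposition 1 gives $D(\mathcal M'',\mathcal M')\le C(\xi+\delta)$. The triangle inequality completes the proof. ∎

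### B.4 Proof of Corollary 1

The upper bound is Theorem 2. For the lower bound, apply Theorem 1 with $p=1/2$, $k=\lceil2\log_2(1/\delta)\rceil$, and $\varepsilon=ck^{-\alpha}$, taking $c\le1/50$. Then $H^2\le2^{-k}\le\delta^2$ and $D\ge3ck^{-\alpha}$.

It remains to estimate the exponents. Put $\eta'=5\eta/4$. The Chernoff bound gives $\gamma\le(4\eta'(1-\eta'))^{q/2}$. Moreover,

$$
4\eta'(1-\eta')\le\min\{55/64,\ 5\eta\}\le\eta^{1/25}.
$$

For the last step, use the first term if $\eta\ge1/25$, and use $5\eta\le\sqrt\eta$ otherwise. Maximality of $q$ gives $d\le3q+4\le7q$, so $\gamma\le\eta^{d/350}$. When $\gamma\le1/2000$, we get $\alpha=9\gamma\le\sqrt\gamma\le\eta^{d/700}$.

Finally, $\eta\le1/4$ and $d\ge2$ imply $\tau\ge\eta^{3d}$ and $1/(4d)\ge\eta^d$. Hence $\beta\ge\tau/(4d)\ge\eta^{4d}$. ∎

### B.5 Proof of Theorem 3

**Upper bound.** Fix $0<\delta\le1/2$ and $N\ge Cn\delta^{-2}\log(n/\delta)$. Round the true SEM to the grid, and let $\tilde Q$ be the resulting sub-population distribution. Coupling the variables in topological order shows that the two joint distributions of $(\mathbf V,S)$ differ by at most $(n+1)h$ in total variation. Conditioning on $S=1$ multiplies this by at most $2/\eta$. Thus

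$$
\mathrm{TV}(Q,\tilde Q)\le\frac1{10N},\qquad H(Q,\tilde Q)\le\frac\delta2 .
$$

At a cost of $1/10$ in probability, we may assume that the samples come from $\tilde Q$.

Consider a grid model with $H(Q',\tilde Q)>\delta/2$. Apply Markov's inequality to the square root of its likelihood ratio against $\tilde Q$. Its likelihood is at least that of $\tilde Q$ with probability at most

$$
(1-H^2(Q',\tilde Q))^N\le e^{-N\delta^2/4}.
$$

There are at most $(2/h)^{(n+1)2^d}$ grid models, so a union bound gives total probability at most $1/10$.

With probability at least $4/5$, the chosen SEM is therefore within $H$-distance $\delta$ of the true one. By Theorem 2, the choice $\delta=cK^{-1/2}$ makes the error in the effect at most $\varepsilon$. This proves the first statement. Taking logarithms gives the upper bound on $\log N^*$.

**Lower bound.** Apply Theorem 1 with $p=1/2$ and with

$$
k'=\big\lfloor\min\{k,\ \Delta/C,\ (c/\varepsilon)^{1/\alpha}\}\big\rfloor
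$$

treatments, where $c$ and $C$ are the constants of that theorem. The assumptions ensure that $k'\ge1$ and that the resulting graph is admissible. For $\varepsilon$ below a constant, we get $N^*\ge10^{-5}\varepsilon^{-2}2^{k'}\ge2^{k'}$. Since $k'$ is at least a constant multiple of $\min\{k,\Delta,\varepsilon^{-1/\alpha}\}$, the bound follows. ∎
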